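# A SHORT PROOF THAT THE TWO-TREE COMPUTATION OF MAXIMAL FLOWS TERMINATES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of the following fact about the simplex computation of Fulkerson and Dantzig:

"In a finite connected network with finite nonnegative capacities, the computation stops at a maximal flow, however the choices left open in it are made."

The proof exhibits a list of numbers, read off from the flow and one of the two trees, which every step raises in dictionary order. It also shows that, with $k$ intermediate nodes, fewer than $4^k$ consecutive steps can leave the flow unchanged.

---

Fulkerson and Dantzig [1] proved that their computation finds a maximal flow if the capacities are first perturbed, and that it does so with probability one if ties are broken at random. The difficulty lies in the steps that change the trees but not the flow. Later treatments control these steps by a special rule, for the arc to be dropped (Cunningham [2]) or the arc to be introduced (Goldfarb and Hao [3]).

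The discovery that no rule is needed is due to Watanabe, Tanaka and Watanabe [4], whose proof, written for directed networks, is the simplest earlier one known to us. They suppose that the computation cycles and select, in one tree or the other, an arc of least depth that leaves and later returns. They argue that the levels above it stay in place throughout the cycle, and conclude that it cannot return.

We share with [4] the idea that arcs nearer the root take precedence. The simplification is that we need only look at one tree before and after one step. There is no hypothetical cycle, no extremal arc, and no history of an arc to follow. Section I describes the computation and section II gives the proof. Section III, which the proof does not need, draws from it a bound on the number of steps.

## I. Description of Procedure

Consider a finite connected network with source $A$, sink $B$, and $k$ intermediate nodes. Each arc has a finite nonnegative capacity in each of its two directions. A *flow* assigns to each arc an amount in each direction, one the negative of the other and neither exceeding its capacity, so that the net flow out of every intermediate node is zero. Its *value* is the net flow out of $A$. An arc is *open* in a given direction if its flow in that direction is below capacity, and *blocked* otherwise.

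A one-way arc is one whose reverse capacity is zero. In [1] the capacities are integers, the source and sink arcs are one-way, and every other arc has the same capacity in both directions.

Begin with the zero flow and any two disjoint trees, $T_A$ containing $A$ and $T_B$ containing $B$, which together cover the nodes. (Delete from a spanning tree any arc of its chain from $A$ to $B$.) Repeat the following step as long as possible.

1. Introduce any arc $e$ that joins $T_A$ to $T_B$ and is open in that direction. The two trees and $e$ form a spanning tree, which contains a unique chain from $A$ to $B$.
2. Send along this chain the largest additional amount $\epsilon\ge 0$ that the capacities allow.
3. Drop any arc $f$ of the chain that is now blocked in the direction from $A$ to $B$. The two pieces left are the new $T_A$ and $T_B$.

Both kinds of step in [1] are included: there $e$ is either an unused arc or a barred arc whose flow runs toward $T_A$, and $f$ is the arc that receives the bar.

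For an example, take one-way arcs $AC, AD, CB, DB$ and a two-way arc $CD$, all of capacity 1. One possible computation is the following.

| Step | $e$ | Chain | $\epsilon$ | $f$ | $T_A$ | $T_B$ |
|---|---|---|---|---|---|---|
| start | | | | | $AC, CD$ | $B$ alone |
| 1 | $DB$ | $ACDB$ | 1 | $CD$ | $AC$ | $DB$ |
| 2 | $CB$ | $ACB$ | 0 | $AC$ | $A$ alone | $CB, DB$ |
| 3 | $AD$ | $ADB$ | 0 | $DB$ | $AD$ | $CB$ |
| 4 | $DC$ | $ADCB$ | 1 | $CB$ | $AD, DC$ | $B$ alone |

Steps 2 and 3 gain no flow. In the first of them $T_A$ loses a blocked arc, and in the second it acquires an open one. This observation is the basis of the proof.

If the computation stops, the flow is maximal. Indeed, adding the conservation equations at the intermediate nodes of $T_A$ shows that the value of any flow is its net flow from the nodes of $T_A$ to those of $T_B$. This is at most the capacity of that cut. When no step is possible, every arc of the cut is blocked toward $T_B$, so equality holds.

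## II. Proof of Termination

View each arc of $T_A$ in the direction away from $A$, and let its *depth* be the number of arcs in the chain of $T_A$ that begins at $A$ and ends with it. Put

$$s_0=\text{the value of the flow},$$

$$s_d=\#\{\text{open arcs of }T_A\text{ at depth }d\}-\#\{\text{blocked arcs of }T_A\text{ at depth }d\},\qquad 1\le d\le k.$$

Call $(s_0,s_1,\dots,s_k)$ the *score*. In the example the successive scores are

$$(0,1,1),\quad(1,-1,0),\quad(1,0,0),\quad(1,1,0),\quad(2,-1,1).$$

**Theorem:** *Every step raises the score in dictionary order.*

*Proof.* If $\epsilon>0$, then $s_0$ rises. If $\epsilon=0$, the flow is unchanged, and $f\neq e$ because $e$ is open and $f$ is blocked. There are two possibilities.

(a) If $f$ is in $T_A$, then $T_A$ loses the blocked arc $f$ and the arcs beyond it.

(b) If $f$ is in $T_B$, then $T_A$ gains the open arc $e$ and possibly some arcs beyond it.

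In either case, let $d$ be the depth of the arc named. All other arcs lost or gained are deeper, so $s_d$ rises by 1 and $s_0,\dots,s_{d-1}$ are unchanged. ∎

**Corollary:** *Whatever choices are made, the computation stops after finitely many steps at a maximal flow.*

With integer capacities, as in [1], every $\epsilon$ is an integer. The entries of the score are then bounded integers, so the score can rise only finitely often. This completes the proof for the problem of [1].

For real capacities we need only add that $s_0$ still takes finitely many values. This follows from the structural theorem of [1], which we prove by the customary device of summing over a branch.

**Lemma:** *Let amounts $x_1,\dots,x_m$ be assigned, without regard to capacity, to the arcs outside $T_A$ and $T_B$. The conservation equations then have exactly one solution on the tree arcs. In it each arc carries an amount $\sum_j\delta_jx_j$, with coefficients $\delta_j\in\{0,1,-1\}$ that do not depend on the amounts assigned.*

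*Proof.* Root the trees at $A$ and $B$. For an intermediate node $v$, let $D_v$ consist of $v$ and all nodes beyond it in its tree. This set is the disjoint union of $\{v\}$ and the sets $D_w$ for the immediate successors $w$ of $v$. Hence the conservation equations are equivalent to the equations

$$\text{net flow out of }D_v=0,\qquad v\text{ intermediate}.$$

The equation for $D_v$ involves just one tree arc, the one joining $v$ to its predecessor, and each tree arc occurs for just one $v$. It gives the flow in that arc as a signed sum of the $x_j$ on the arcs with exactly one end in $D_v$. ∎

During the computation, an arc outside the trees either has its initial flow of zero or is blocked as it was when last dropped. Its flow therefore has at most three possible values. There are finitely many pairs of trees, so by the lemma only finitely many flows, and hence finitely many scores, can occur. This proves the corollary in general.

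The other conclusions of [1] follow as well. The final flow and the final cut have equal value, which is the max-flow min-cut theorem of Ford and Fulkerson [5]. Breaking ties at random leads to termination in every case, and not merely with probability one.

Perturbation is thus unnecessary, but it remains valid. Suppose the integer capacity $c_i$ of the $i$-th arc is replaced by $c_i+10^{-i}$. By the corollary the computation stops. In the final flow, restore the original capacities on the arcs outside the trees, so that $\pm(c_i+10^{-i})$ becomes $\pm c_i$ and zero stays zero, and solve for the tree arcs. By the lemma the new amounts are integers, each within $\sum_i 10^{-i}<1/9$ of the old, so they are the amounts obtained by rounding. Each exceeds an integer capacity by less than $2/9$, and hence not at all. The final cut is still blocked, so the rounded flow is maximal for the original network.

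## III. Number of Steps

Call a step *degenerate* if $\epsilon=0$. Absence of cycling, taken alone, bounds a run of degenerate steps by the number of pairs of trees, which is $2(k+2)^{k-1}$ in a complete network. The score gives a better bound for large $k$.

**Corollary:** *Every run of consecutive degenerate steps has length less than $4^k$. If the capacities are integers and the maximal value is $V$, the whole computation takes fewer than $(V+1)4^k$ steps.*

*Proof.* List the $j\le k$ arcs of $T_A$ in order of depth. Record whether each is open or blocked, and whether each after the first is deeper than its predecessor in the list. This record determines $s_1,\dots,s_k$, and the number of possible records is at most

$$1+\sum_{j=1}^k 2^{2j-1}\le 4^k.$$

So at most $4^k$ scores have any given $s_0$, and by the theorem no score occurs twice. ∎

Cunningham [6] showed that exponentially long degenerate runs occur in the general network simplex method. They occur here too, at least in directed networks. We construct a network $N_j$ with $2j$ intermediate nodes that admits $3(2^j-1)$ consecutive degenerate steps. All its arcs are one-way with capacity 1, arcs into the source and out of the sink are allowed, and the flow is zero throughout.

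In such a network a degenerate step introduces an arc pointing forward along the chain and drops one pointing backward. Consequently, a run of degenerate steps read in reverse is again such a run, with source and sink interchanged.

Let $N_0$ consist of a source and a sink alone, with the empty run. Given $N_{j-1}$, with source $v$ and sink $w$, form $N_j$ by adding a new source $A$, a new sink $B$, and the arcs

$$v\to A,\qquad B\to w,\qquad v\to w,\qquad A\to w,\qquad v\to B.$$

Attach the starting trees of $N_{j-1}$ to $A$ and $B$ by the first two arcs, and carry out the run of $N_{j-1}$. Then take three further steps:

- introduce $v\to w$ and drop $v\to A$;
- introduce $A\to w$ and drop $B\to w$;
- introduce $v\to B$ and drop $v\to w$.

The tree of $w$ now hangs from $A$ and the tree of $v$ from $B$, so the run of $N_{j-1}$ can be carried out in reverse. The lengths satisfy $L_j=2L_{j-1}+3$ and $L_0=0$, whence $L_j=3(2^j-1)$.

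Thus, over the networks of section I, the greatest possible length of a degenerate run grows exponentially in $k$, with base between $\sqrt2$ and $4$. A rule such as that of [3] is still useful for making the computation fast, although none is needed to make it finite.
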